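\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\df}{\mathrm{df}}
\DeclareMathOperator{\osc}{osc}

\title{From Sorting to Rates:\\ An Elementary Error Analysis of Nonparametric Weighting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the Nonparametric Weighting (NW) estimator of \citet{Zhu:26}, which evaluates a policy by fitting a $P$-spline on the logging probabilities. With $n$ observations, $K$ actions and smoothness $q$, its bias is $O(Kn^{-q/(2q+1)})$ and its mean squared error is $O(K^2n^{-2q/(2q+1)})$. The known proof rests on the pointwise asymptotic theory of penalized splines. We obtain both rates without that theory. Sorting the logging probabilities into short blocks shows that the error is controlled by the norm in which the spline is fitted. In that norm the fit is an orthogonal projection, and a dimension count finishes the proof. The same argument gives the rates for the model-assisted (MNW) estimator.
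\end{abstract}

\section{Introduction}

In off-policy evaluation, one estimates the value of a target policy from rewards logged under a different policy. The NW estimator of \citet{Zhu:26} does this in two steps. It fits a penalized spline at the $n$ probabilities of the logged actions, and then it sums the fit over the $nK$ probabilities of all actions. The main theorem of that paper (Proposition 3.2) gives rates for the bias and the mean squared error (MSE), and its Proposition 4.1 extends them to the MNW estimator.

The original proof quotes an optimal pointwise rate for $P$-splines and adds up the $nK$ errors. Nearly all of the work lies in the quoted rate. Its derivation requires the spectra of the spline Gram matrix and of the penalty, together with entrywise control of the inverse of their sum \citep{CKO:09,Xiao:19}. The rate must also be transferred from a fixed point to evaluation points that depend on the data.

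In this paper, we prove the theorem directly from two observations.
\begin{itemize}[leftmargin=13pt]
\item \textbf{Sorting.} List the $nK$ probabilities in increasing order. With high probability, every short block of the list contains a share of order at least $1/K$ of logged entries. A sum over the whole list is therefore bounded by a sum over the logged entries plus a total variation. These match the two terms of the $P$-spline criterion.
\item \textbf{Projection.} The fit is an orthogonal projection for the norm defined by that criterion. The noise thus contributes at most its variance times the dimension of the spline space.
\end{itemize}
The proof inverts no matrix, bounds no eigenvalue and quotes no statistical convergence theorem. Its only outside inputs are two textbook properties of $B$-splines. It also needs no lower bound on the design density.

\section{Off-policy Evaluation}

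The pairs $(x_i,r_i)$ of contexts and reward vectors are independent and identically distributed. Given $x_i$, an action $a_i$ is drawn from a set of $K$ actions with probabilities $p_{ia}=p(a\mid x_i)>0$, independently of the rewards and of the other observations. Only $r_{ia_i}$ is revealed. A target policy with probabilities $\pi_{ia}=\pi(a\mid x_i)$ has value $V^\pi=\E\sum_a\pi_{ia}r_{ia}$. We write
\[
P_i=p_{ia_i},\qquad Y_i=\pi_{ia_i}r_{ia_i},\qquad L\varphi=n^{-1}\sum_{i=1}^n\sum_a\varphi(p_{ia}),
\]
and call $(x_i,a_i,Y_i)$ the $i$-th \emph{unit}. Constants in $O(\cdot)$, $\lesssim$ and $\asymp$ depend only on the constants in the conditions below, and never on $n$ or $K$.

\section{Nonparametric Weighting}

\subsection{Model Framework}

Let $f(p)=\E[Y_i\mid P_i=p]$ and $\epsilon_i=Y_i-f(P_i)$. Inverse probability weighting, applied twice, recovers Zhu's representation of the value:
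\begin{equation}\label{eq:rep}
\E\,Lf=\E[f(P_1)/P_1]=\E[Y_1/P_1]=V^\pi .
\end{equation}

\subsection{Nonparametric Estimation}

Let $B_1,\dots,B_m$, with $m=J+d$, be the $B$-splines of degree $d$ on $J$ knot intervals that cover the range of the $p_{ia}$. Lengths, derivatives and densities are computed after mapping the union of these intervals affinely onto $[0,1]$. For a spline $h=\sum_k\beta_kB_k$, put
\[
Dh=(\beta_k-\beta_{k-1})_{k=2}^m,\qquad \|h\|^2=\sum_{i=1}^nh(P_i)^2+\lambda|Dh|^2,
\]
where $|\cdot|$ is the Euclidean norm and $\lambda>0$. The $P$-spline fit \citep{EM:96} and the NW estimator are
\[
\hat f=\arg\min_h\Big\{\sum_{i=1}^n(Y_i-h(P_i))^2+\lambda|Dh|^2\Big\},\qquad \hat V^\pi_{\rm nw}=L\hat f .
\]

We use two standard facts. First, the $B_k$ are nonnegative, they sum to one, and the tail sums $\sum_{j\ge k}B_j$ are nondecreasing \citep[Chapters IX and X]{deBoor:01}. Since $h=\beta_1+\sum_{k\ge2}(\beta_k-\beta_{k-1})\sum_{j\ge k}B_j$, the total variation of $h$ satisfies
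\begin{equation}\label{eq:tv}
\TV(h)\le\sum_{k\ge2}|\beta_k-\beta_{k-1}|\le\sqrt m\,|Dh| .
\end{equation}
Second, suppose that the knot intervals have length $O(1/J)$ and that $f$ lies in the Sobolev space $W^q$, where $1\le q\le d+1$. Then the usual quasi-interpolant $s$ of $f$ is a spline with
\begin{equation}\label{eq:approx}
\|f-s\|_{L^u}\lesssim J^{-q}\|f^{(q)}\|_{L^u}\quad(u=2,\infty),\qquad |Ds|^2\lesssim J^{-1}\|f\|_{W^q}^2 .
\end{equation}
The appendix recalls how this follows from Taylor's formula.

\subsection{Regularity Conditions}\label{sec:cond}

\citet{Zhu:26} refers to the spline literature for regularity conditions. We state ours explicitly.
\begin{enumerate}[label=(C\arabic*),leftmargin=30pt,itemsep=0pt]
\item $p_{ia}\ge c/K$ for a constant $c\in(0,1]$.
\item $\Var(Y_i\mid P_i)\le\sigma^2$.
\item $\|f\|_{W^q}\lesssim1$, and either $P_i$ has a bounded density or $f^{(q)}$ is bounded.
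\item The degree $d\ge q-1$ is fixed, and the knot intervals have length $\asymp1/J$.
\item $J\asymp n^{1/(2q+1)}$ and $n^{-1/2}\lesssim\lambda\lesssim J^2$.
\end{enumerate}

The design conditions here are weaker than the classical one, which asks for a positive continuous density on a compact interval \citep{CKO:09,Xiao:19}. Such a density is bounded. Moreover, $\E[1/P_i]=K$ is finite, so the left endpoint of the interval is positive, and (C1) holds with $c$ equal to that endpoint. Our conditions also allow discrete logging probabilities and $K\to\infty$.

Condition (C5) includes Zhu's choice $\lambda\asymp n^{-1/(2q+1)}$. That paper writes only $J=o(n)$ and then adopts the optimal regression rate. For a light penalty, $J\asymp n^{1/(2q+1)}$ is the number of knots at which the spline theory gives that rate. The appendix also treats smaller penalties, and the regime of many knots with a heavy penalty.

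\subsection{Error Analysis}

Let $s$ be the spline in \eqref{eq:approx}. By \eqref{eq:rep},
\begin{equation}\label{eq:dec}
\hat V^\pi_{\rm nw}-V^\pi=L(\hat f-s)+L(s-f)+(Lf-\E\,Lf).
\end{equation}
The last two terms involve only fixed functions. For the first, we need to pass from the logged probabilities to all of them. Put $\ell=\lceil\log^2n\rceil$, where $n\ge2$.

\begin{lemma}\label{lem:sort}
Under (C1), there is an event $G$ with $\Prob(G^c\mid\text{unit }i)\le2ne^{-c\ell/8}$ for each $i$, such that every function $h$ of bounded variation satisfies
\begin{equation}\label{eq:sort}
|Lh|\le\frac{2K}{cn}\sum_{i=1}^n|h(P_i)|+\frac{KR}{n}\,\TV(h),
\qquad\text{where } R=\begin{cases}2\ell&\text{on }G,\\ n&\text{on }G^c.\end{cases}
\end{equation}
\end{lemma}

\begin{proof}
Sort the $nK$ pairs $(j,a)$ by $p_{ja}$, breaking ties by index. Cut the list into at most $n$ consecutive blocks, each of size between $K\ell$ and $2K\ell$. Call a block $b$ of size $N$ \emph{good} if it contains at least $cN/(2K)$ logged pairs $(j,a_j)$. Taking the minimum and the oscillation over the probabilities in a good block, we have
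\[
\sum_{(j,a)\in b}|h(p_{ja})|\le N\min_b|h|+N\osc_bh\le\frac{2K}{c}\sum_{(j,a_j)\in b}|h(P_j)|+N\osc_bh .
\]
The oscillations over consecutive blocks add up to at most $\TV(h)$. Let $G$ be the event that all blocks are good. On $G$, summing over the blocks gives \eqref{eq:sort}. On $G^c$, use the whole list as a single block. It is good because it contains $n$ logged pairs.

Now condition on unit $i$ and on all contexts, which fixes the blocks. For a block of size $N$, put $M=cN/K\ge c\ell$. The number $Z$ of its logged pairs with $j\ne i$ is a sum of independent Bernoulli variables, and its mean is at least $M-1$ by (C1). Hence
\[
\Prob(Z<M/2)\le e^{M/2}\,\E e^{-Z}\le\exp\{M/2-(1-e^{-1})(M-1)\}\le2e^{-M/8}.
\]
A union bound over the blocks completes the proof.
\end{proof}

By \eqref{eq:tv}, both terms in \eqref{eq:sort} are controlled by $\|h\|$. The inequality holds for all $h$ at once, so we may take $h=\hat f-s$. This leads to the main theorem of \citet{Zhu:26}.

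\begin{proposition}\label{prop:nw}
Under (C1)--(C5):
\begin{enumerate}[label=(\alph*),itemsep=0pt]
\item $\E(\hat V^\pi_{\rm nw})-V^\pi=O(Kn^{-q/(2q+1)})$;
\item $\E[(\hat V^\pi_{\rm nw}-V^\pi)^2]=O(K^2n^{-2q/(2q+1)})$.
\end{enumerate}
\end{proposition}

Proposition \ref{prop:nw} imposes no relation between $K$ and $n$. In particular, it gives consistency whenever $K=o(n^{q/(2q+1)})$.

\section{Model-assisted Nonparametric Weighting}

Let $\hat\mu_{ia}$ be a fitted reward model with mean $\mu^*_{ia}=\mu^*_a(x_i)$, where $\E(\mu_{ia}^{*})^2\lesssim1$. The model may be misspecified. Define
\[
g(p)=\E[\pi_{ia_i}(r_{ia_i}-\mu^*_{ia_i})\mid P_i=p].
\]
Following \citet{Zhu:26}, we assume a regression model with independent errors for the residuals:
\begin{equation}\label{eq:res}
\pi_{ia_i}(r_{ia_i}-\hat\mu_{ia_i})=g(P_i)+\xi_i .
\end{equation}
Here the triples $(x_i,a_i,\xi_i)$ are independent, $\E[\xi_i\mid P_i]=0$ and $\Var(\xi_i\mid P_i)\le\sigma^2$. With $\hat g$ the $P$-spline fit to these residuals, the MNW estimator is
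\[
\hat V^\pi_{\rm mnw}=L\hat g+n^{-1}\sum_{i,a}\pi_{ia}\hat\mu_{ia}.
\]

\subsection{Error Analysis}

Put $W=n^{-1}\sum_{i,a}\pi_{ia}\mu^*_{ia}$. The calculation in \eqref{eq:rep} gives $\E\,Lg=V^\pi-\E W$, and so
\begin{equation}\label{eq:dec2}
\hat V^\pi_{\rm mnw}-V^\pi=(L\hat g-\E\,Lg)+n^{-1}\sum_{i,a}\pi_{ia}(\hat\mu_{ia}-\mu^*_{ia})+(W-\E W).
\end{equation}
The first term is an NW error, and the other two are of smaller order.

\begin{proposition}\label{prop:mnw}
Assume model \eqref{eq:res}, conditions (C1), (C4) and (C5), condition (C3) for $g$, and $\E[(\hat\mu_{ia}-\mu^*_{ia})^2]=O(n^{-1})$. Then:
\begin{enumerate}[label=(\alph*),itemsep=0pt]
\item $\E(\hat V^\pi_{\rm mnw})-V^\pi=O(Kn^{-q/(2q+1)})$;
\item $\E[(\hat V^\pi_{\rm mnw}-V^\pi)^2]=O(K^2n^{-2q/(2q+1)})$.
\end{enumerate}
\end{proposition}

\section{Related Work}

The estimators and the rates are due to \citet{Zhu:26}, whose proof is the only earlier one that we know. It starts from the bound $\E[(\hat f-f)(p_{ia})^2]\lesssim n^{-2q/(2q+1)}$. For any tuning at which that bound is granted, Minkowski's inequality applied to $L(\hat f-f)+(Lf-\E\,Lf)$ gives the rates at once. Our contribution is a proof that does not need the bound.

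Rates for penalized splines were obtained from the closed form of the estimator by \citet{CKO:09} and \citet{Xiao:19}. \citet{HS:21} avoid the closed form by working, as we do, in a norm that combines fit and penalty. They use the equivalence of empirical and population norms and the eigenvalues of the penalty, and they obtain bounds in probability for derivative penalties. Lemma \ref{lem:sort} takes the place of the norm equivalence. It is easier because only one linear functional has to be bounded.

The individual devices are classical. The blocks are propensity score subclasses \citep{Cochran:68,RR:84}. \citet{WZ:16} study an estimator whose subclasses may be of nearly logarithmic size, whereas ours appear only in the proof. Bounds on a function by its sampled values plus a small multiple of a smoothness seminorm are known as sampling inequalities; see \citet{WR:05}. The projection step is the usual fixed-design bound for least squares \citep[Chapter 11]{GKKW:02}, with the penalty written as extra observations. Finally, \citet{ZL:03} fitted penalized splines on inclusion probabilities in survey sampling.

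\section{Conclusion}

We have derived the bias and MSE rates of the NW and MNW estimators from one sorting inequality and one projection. The penalty does the work that is usually done by a lower bound on the design density: it limits how far the fit can move between logged points.

The analysis has some limitations, which it shares with the theory it replaces. The logging probabilities are known, the tuning parameters are deterministic, and an overlap condition is required. Logging probabilities that accumulate at zero, as in the experiments of \citet{Zhu:26}, satisfy neither (C1) nor the classical design condition. Blocks of unequal size may be useful in that setting.

\section*{Appendix}

\subsection*{The Proof of Proposition \ref{prop:nw}}

Part (a) follows from (b) by Jensen's inequality. For (b), we bound the second moments of the three terms in \eqref{eq:dec}.

\textbf{Fixed functions.} Since $f$ is bounded, $\Var(Lf)\lesssim K^2/n$. By (C3) and \eqref{eq:approx}, $\E[(s-f)(P_1)^2]\lesssim J^{-2q}$. The Cauchy--Schwarz inequality and (C1) then give
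\[
\E[(L(s-f))^2]\le K\,\E\sum_a(s-f)(p_{1a})^2=K\,\E\big[(s-f)(P_1)^2/P_1\big]\lesssim K^2J^{-2q}.
\]

\textbf{Sorting.} Let $h=\hat f-s$. Condition (C5) implies $m\ell^2\lesssim n\lambda$. By \eqref{eq:sort}, \eqref{eq:tv} and the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:key}
(Lh)^2\le\frac{K^2}{n}\Big(\frac4{c^2}+\frac{R^2m}{n\lambda}\Big)\|h\|^2\lesssim\frac{K^2}{n}\big(1+n^2\mathbf 1_{G^c}\big)\|h\|^2 .
\end{equation}

\textbf{Projection.} Identify each spline $v$ with the vector $(v(P_1),\dots,v(P_n),\sqrt\lambda\,Dv)$, whose length is $\|v\|$. This map is injective, because $Dv=0$ forces $v$ to be constant. Let $\Pi$ be the orthogonal projection onto its $m$-dimensional image. By definition $\hat f=\Pi(Y,0)$, and therefore
\[
h=\Pi z,\qquad z=(\epsilon,0)+w,\qquad w=\big((f-s)(P_1),\dots,(f-s)(P_n),-\sqrt\lambda\,Ds\big).
\]
Given $P_1,\dots,P_n$, both $\Pi$ and $w$ are fixed, and the $\epsilon_i$ are independent and centered. Hence
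\[
\E\|h\|^2\le\sigma^2\,\E\,\df+\E|w|^2,\qquad\text{where }\ \df=\sum_{i\le n}\Pi_{ii}\le\operatorname{tr}\Pi=m .
\]
Also $\|h\|\le|z|$, and each coordinate of $z$ depends on at most one unit. Lemma \ref{lem:sort} thus gives
\[
n^2\,\E\big[\mathbf 1_{G^c}\|h\|^2\big]\le2n^3e^{-c\ell/8}\,\E|z|^2\le2n^3e^{-c\ell/8}\big(n\sigma^2+\E|w|^2\big)\lesssim1+\E|w|^2 .
\]
By \eqref{eq:approx}, $\E|w|^2\lesssim nJ^{-2q}+\lambda/J$. Taking expectations in \eqref{eq:key} and adding the other two terms, we obtain
\begin{equation}\label{eq:final}
\E[(L\hat f-\E\,Lf)^2]\lesssim K^2\Big(\frac{1+\E\,\df}{n}+J^{-2q}+\frac{\lambda}{nJ}\Big).
\end{equation}
Since $\df\le J+d$, each term in the parentheses is $O(n^{-2q/(2q+1)})$ under (C5). \qed

\subsection*{The Proof of Proposition \ref{prop:mnw}}

The proof of \eqref{eq:final} used two properties of the responses: the units are independent, and the errors are centered with variance at most $\sigma^2$ given $P_i$. It therefore applies to model \eqref{eq:res}, and the first term of \eqref{eq:dec2} has second moment $O(K^2n^{-2q/(2q+1)})$.

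The weights $\pi_{ia}/n$ sum to one. By Jensen's inequality, the second term has second moment at most $n^{-1}\sum_{i,a}\E(\hat\mu_{ia}-\mu^*_{ia})^2\lesssim K/n$. By independence and Jensen's inequality, $\Var(W)\le n^{-1}\sum_a\E(\mu^*_{1a})^2\lesssim K/n$. This proves (b), and (a) follows. \qed

\subsection*{The Spline Approximation Bound}

We recall the standard derivation of \eqref{eq:approx}. By \citet{deBoor:76}, there are linear functionals $\Lambda_k$ with $\Lambda_kB_j=\delta_{jk}$ and $|\Lambda_k\varphi|\le C_d\sup_{\operatorname{supp}B_k}|\varphi|$. Put $s=\sum_k(\Lambda_kf)B_k$. (If the knots continue beyond the endpoints, first extend $f$ by its Taylor polynomials of degree $q-1$ there.)

The map $f\mapsto s$ reproduces polynomials of degree at most $d$. Subtracting a Taylor polynomial of degree $q-1$ gives $|f-s|\lesssim J^{1-q}\int_U|f^{(q)}|$ on each knot interval, where $U$ consists of that interval and its $d$ neighbors on each side. Subtracting a constant gives $|\Lambda_kf-\Lambda_{k-1}f|\lesssim\int_{U'}|f'|$, where $U'=\operatorname{supp}B_{k-1}\cup\operatorname{supp}B_k$. These sets have length $O(1/J)$ and bounded overlap, so the Cauchy--Schwarz inequality yields \eqref{eq:approx}.

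\subsection*{More Results on the Tuning Parameters}

The proofs above do not use this subsection. It shows that both propositions also hold for two classical tunings outside (C5).

\textbf{Smaller penalties.} \citet{Zhu:26} allows $\lambda$ to decrease as long as $\lambda n^{2q-1}\to\infty$. Suppose, as in the classical theory, that $P_i$ has a density bounded below by $c_0>0$. Then the lower bound on $\lambda$ in (C5) can be replaced by $\lambda\ge n^{-A}$, for any fixed $A>0$.

Indeed, equivalence of norms for polynomials on each knot interval gives $\TV(h)\le C_0J\int|h|$ for all splines $h$. Let $F_n$ and $F$ be the empirical and true distribution functions of the $P_i$, and let $G'=\{\sup|F_n-F|\le c_0/(2C_0J)\}$. On $G'$, integration by parts gives
\[
c_0\int|h|\le\int|h|\,dF\le\int|h|\,dF_n+\frac{c_0}{2}\int|h| ,
\]
so that $\TV(h)\lesssim Jn^{-1}\sum_i|h(P_i)|$. Since $J\ell\lesssim n$, inequality \eqref{eq:sort} yields $(Lh)^2\lesssim K^2\|h\|^2/n$ on $G\cap G'$. Elsewhere, the first inequality in \eqref{eq:key} loses a factor $O(n^{A+2})$.

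For $k$ independent observations, $\Prob(\sup|F_k-F|>t)\le2e^{-2kt^2}$ \citep{Massart:90}. Removing one unit changes $F_n$ by at most $1/n$, and $n/J^2\gtrsim n^{1/3}$. Hence $\Prob((G\cap G')^c\mid\text{unit }i)$ decays faster than any power of $n$, and the projection step is unchanged.

\textbf{More knots.} Bound \eqref{eq:final} holds for every $J$ with $m\ell^2\lesssim n\lambda$. In the classical regime of many knots, $q$ equals the order of the penalty. Here this means $q=1$, $d\ge1$, $J\gtrsim n^{1/3}$ and $\lambda\asymp Jn^{1/3}$, and it suffices to show that $\df\lesssim n^{1/3}$.

Now $\df$ is the sum of the eigenvalues $1\ge\theta_1\ge\theta_2\ge\cdots$ of the form $\sum_ih(P_i)^2$ relative to $\|h\|^2$. For $k\ge1$, cut $[0,1]$ at no more than $2k+1$ points, including the endpoints, so that each open gap has length at most $1/k$ and contains at most $n/k$ of the $P_i$. If a spline $h$ vanishes at the cut points, the Cauchy--Schwarz inequality and the $B$-spline derivative formula give
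\[
\sum_ih(P_i)^2\le\frac n{k^2}\int(h')^2\lesssim\frac{nJ}{k^2}|Dh|^2\lesssim\frac{n^{2/3}}{k^2}\|h\|^2 .
\]
By the min--max principle, $\theta_{2k+2}\lesssim\min(1,n^{2/3}/k^2)$. Summing over $k$ gives $\df\lesssim n^{1/3}$.

\end{document}
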